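# Classification with abstention, with or without disparities, is as hard as refuting noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A reject option is known to reduce the amount of data needed to compete with a class of classifiers. We determine its effect on the amount of computation, for every class, every family of feature distributions and arbitrary labels. Learning with rejection cost $c$ is equivalent to a testing problem: tell labels whose noise is at least $c$ everywhere from labels that some member of the class predicts with error below $c$. The reductions take polynomial time and preserve $c$ exactly.

The same test governs fair classification with abstention, where the risk is conditional on acceptance, Demographic Parity is imposed, and each group has a prescribed reject rate. From any such test we train a score and post-process it by a linear program on unlabeled data. The result is as accurate as every fair classifier of the class that is informative in each group, even when the score is far from the regression function.

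For statistical query algorithms, we characterize the complexity by an approximation dimension. Finally, we show that Demographic Parity can turn a trivial learning problem into an intractable one for these algorithms, and that any fixed reject rate makes it tractable again.

## 1 Introduction

Classification with a reject option goes back to Chow (1970), who charged a fixed cost for each abstention. Bousquet and Zhivotovskiy (2021) showed that a cost slightly below $1/2$ yields fast rates against the best classifier of a class, with no assumption on the labels. Puchkin and Zhivotovskiy (2021) obtained exponential label savings in the same model. Both works rely on empirical risk minimization, which is intractable in general. Zhu and Nowak (2022) gave an oracle-efficient method that relies on a model for the regression function $\eta$.

Schreuder and Chzhen (2021), extending Denis and Hebiri (2020), proposed abstention as a way of paying for fairness. They minimize the risk conditional on acceptance, under Demographic Parity and prescribed group-wise reject rates. Their algorithm post-processes an estimator $\hat\eta$ by a linear program, and its excess risk is controlled by $\|\eta-\hat\eta\|_1$. With arbitrary labels in high dimension, this term cannot be made small.

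The usual alternative is to compete with a class $\mathcal H$. The reductions of Agarwal et al. (2018) do so through cost-sensitive learning. Omniprediction does so through weak agnostic learning, also under constraints (Hu et al., 2023) and with abstention (Casacuberta and Kanade, 2025). These routes pay the full price of agnostic learning. Already for Gaussian halfspaces, that price is $d^{\Omega(1/\varepsilon^2)}$ for statistical query algorithms (Diakonikolas et al., 2021). We ask which computational task is really required once abstention is allowed.

The closest earlier results concern learning without abstention. Vadhan (2017) and Kothari and Livni (2018) related learning to the refutation of uniformly random labels. The latter theorem is the case $c=1/2$ of our Theorem 3.1. Feldman (2012) and Diakonikolas et al. (2021) characterized the statistical query complexity of agnostic learning.

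Abstaining learners have also been studied computationally for other goals. Kalai and Kanade (2021) treat covariate shift, and Diakonikolas, Kane and Ma (2026) use partial classifiers to approximate the optimal error. To our knowledge, no characterization was known for any rejection cost below $1/2$, or for the fair problem.

**Contributions.** We prove that learning with rejection cost $c$ is equivalent to refuting noise of level $c$ (Theorem 3.1). This also connects abstention with the testing of noise models (Theorem 3.2). We then prove reductions in both directions between refutation and the fair problem (Theorem 5.1 and Proposition 5.2). In particular, a learner with abstention that ignores fairness and has no control of its reject rate can be converted into a fair one with prescribed reject rates. We characterize the statistical query complexity for every class (Theorem 6.1), and show that every cost in $(0,1/2)$ is the threshold of tractability of some class (Proposition 6.2). Section 7 applies the theory to fair linear classifiers.

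**Notation.** We write $[K]=\{1,\dots,K\}$, $(a)_+=\max(a,0)$ and $\|f\|_1=\mathbb E|f(X)|$, and we often omit the argument $X$. For $f,\psi$ with values in $[0,1]$, set
$$\operatorname{err}(f)=\mathbb E[f+(1-2f)Y],\qquad \operatorname{err}_\psi(f)=\mathbb E[f+(1-2f)\psi].$$
These are the errors of the rule that predicts $1$ with probability $f$, on the true labels and on labels simulated from $\psi$.

## 2 Problem presentation

Fix a class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$ and a family $\mathcal P$ of distributions on $\mathcal X$. We observe independent copies of $(X,Y)$. The law of $X$ belongs to $\mathcal P$, the label $Y$ is binary, and $\eta(X)=\mathbb E[Y\mid X]$ is arbitrary. Let $\mathrm{OPT}=\inf_{h\in\mathcal H}\operatorname{err}(h)$. A classifier $g$ is a randomized map to $\{0,1,r\}$, where $r$ means rejection. Its probabilities of answering $0$ and $1$ are $g_0$ and $g_1$.

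**Complexity.** An algorithm has complexity $T$ if it always uses at most $T$ examples and $T$ steps, and its output can be evaluated in $T$ steps. Arithmetic operations and Bernoulli draws take one step. Learners must succeed with probability $9/10$. When $(\mathcal H,\mathcal P)$ is indexed by a dimension $d$, *efficient* means complexity $\operatorname{poly}(d,1/\varepsilon)$. The degree may depend on parameters that are declared fixed.

**Penalized version.** For $c\in(0,1/2]$, the problem $\mathsf{Chow}(c,\varepsilon)$ asks for $g$ such that
$$L_c(g):=\mathbb P(g\ne r,\ g\ne Y)+c\,\mathbb P(g=r)\le \mathrm{OPT}+\varepsilon .$$
For $c=1/2$ this is agnostic learning, because a rejection can be replaced by a coin flip.

**Fairness and explicit control of reject.** Add a sensitive attribute $S\in[K]$, available at prediction time, with known probabilities $p_s$. We can sample $(X,Y)$ from each group, and the law of $X$ in each group belongs to $\mathcal P$. Following Schreuder and Chzhen (2021), define
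$$\mathcal R(g)=\mathbb P(g\ne Y\mid g\ne r),\qquad \mathrm{NAb}_s(g)=\mathbb P(g\neq r\mid S=s),$$
$$\mathrm{PT}_s(g)=\mathbb P(g=1\mid S=s,\ g\ne r),\qquad \mathrm{PT}(g)=\mathbb P(g=1\mid g\ne r).$$

A *$\gamma$-benchmark* is a tuple $h=(h_1,\dots,h_K)\in\mathcal H^K$ that satisfies Demographic Parity and is informative in each group. That is, $\mathbb E[h_s\mid S=s]$ does not depend on $s$, and $\operatorname{Cov}(h_s,Y\mid S=s)\ge\gamma$ for all $s$.

Given acceptance rates $\boldsymbol\alpha\in[1/2,1]^K$, put $\bar\alpha=\sum_sp_s\alpha_s$ and
$$\mathcal R_{\boldsymbol\alpha}(h)=\sum_{s}\frac{p_s\alpha_s}{\bar\alpha}\,\mathbb P(h_s\ne Y\mid S=s).$$
When the $\alpha_s$ are equal, this is the error of $h$. The problem $\mathsf{Fair}(\boldsymbol\alpha,\gamma,\varepsilon)$ asks for $g$ such that, for all $s$ and all $\gamma$-benchmarks $h$,
$$|\mathrm{NAb}_s(g)-\alpha_s|\le\varepsilon,\qquad|\mathrm{PT}_s(g)-\mathrm{PT}(g)|\le\varepsilon,\qquad \mathcal R(g)\le\mathcal R_{\boldsymbol\alpha}(h)+\varepsilon .$$

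**Refutation.** A refuter with parameters $(c,\varepsilon)$ sees a sample and returns one bit. It must answer "structure" with probability at least $2/3$ whenever some $h\in\mathcal H$ has $\operatorname{err}(h)\le c-\varepsilon$. It must answer "noise" with probability at least $2/3$ under a null hypothesis, of which we consider three versions.

- $\mathsf{Ref}(c,\varepsilon)$: the null is $c\le\eta\le1-c$.
- $\mathsf{Ref}^+(c,\varepsilon)$: each example comes with a hint $\chi(X)$, for some function $\chi:\mathcal X\to[c,1-c]$. The null is $\eta=\chi$.
- $\mathsf{Coin}(c,\varepsilon)$: the null is $\eta\equiv c$ or $\eta\equiv1-c$.

An algorithm for the first problem also solves the other two.

## 3 Abstention and refutation

Our first result holds for all $\mathcal H$ and $\mathcal P$ and for unrestricted algorithms.

**Theorem 3.1.** *Let $c\in(0,1/2]$ and $\varepsilon\in(0,1)$. In each line below, an algorithm of complexity $T$ for the left problem yields one of complexity $\operatorname{poly}(T,1/\varepsilon)$ for the right problem.*

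1. $\mathsf{Chow}(c,\varepsilon)\Rightarrow\mathsf{Ref}(c,2\varepsilon)$.
2. $\mathsf{Ref}^+(c,\varepsilon)\Rightarrow\mathsf{Chow}(c,2\varepsilon)$.
3. $\mathsf{Coin}(c,\varepsilon)\Rightarrow\mathsf{Ref}^+(c,2\varepsilon)$, *if $\mathcal P$ contains all distributions.*

*Hence $\mathsf{Chow}$, $\mathsf{Ref}$ and $\mathsf{Ref}^+$ are polynomially equivalent at each value of $c$. In the distribution-free case they are also equivalent to $\mathsf{Coin}$.*

The theorem explains why abstention can help. An agnostic learner must detect that a member of $\mathcal H$ has advantage $\varepsilon$ on labels that look like fair coins. With cost $c=1/2-\rho$, the advantage to be detected on such labels is $\rho+\varepsilon$. Precision $\varepsilon$ is needed only for classifiers that nearly coincide with the rule $\mathbb 1(\chi>1/2)$, and the hints reveal that rule.

Goel et al. (2025) introduced learners that test their noise assumption. We use their notion, keeping the law of $X$ in $\mathcal P$. A *tester* either declines or outputs a classifier without abstention. For arbitrary labels, it outputs a classifier of error above $\mathrm{OPT}+\varepsilon$ with probability at most $1/10$. Under the noise model, it declines with probability at most $1/10$.

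In the two models we consider, $Y$ is obtained by flipping $h_0(X)$ for some $h_0\in\mathcal H$. The flip probability equals $c$ under *random classification noise*. It may depend on $X$ and is at most $c$ under *Massart noise*. A *proper $C$-approximate learner* always outputs a member of $\mathcal H$, and succeeds if its error is at most $C\cdot\mathrm{OPT}+\varepsilon$.

**Theorem 3.2.** *Assume that $\mathcal H$ has an efficient proper $C$-approximate learner for a constant $C\geq1$. Alternatively, assume that $\mathcal P$ contains all distributions and $\mathcal H$ contains both constant functions. Then the following are equivalent.*

- *(a) $\mathsf{Chow}(c,\cdot)$ is efficiently solvable for every fixed $c\in(0,1/2)$.*
- *(b) Massart noise has an efficient tester for every fixed $c\in(0,1/2)$.*
- *(c) Random classification noise has an efficient tester for every fixed $c\in(0,1/2)$.*

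Thus a certificate of optimality in the most benign noise model is enough to handle arbitrary labels, once rejection is allowed.

## 4 Empirical method

Both Theorem 3.1 and the fair algorithm rest on a score $\psi:\mathcal X\to[0,1]$ trained against a refuter. The refuter says nothing about labels with $\eta$ outside $[c,1-c]$. We therefore give it modified labels, with a modification that depends on the current score.

A *probe* is a pair of maps $m:[0,1]\to[c,1-c]$ and $a:[0,1]\to[0,1]$ such that $m(v)+a(v)(y-v)\in[0,1]$ for all $v$ and $y\in\{0,1\}$. It defines a new label $Y'$ by
$$\mathbb P(Y'=1\mid X,Y)=m(\psi)+a(\psi)(Y-\psi).\tag{1}$$
A *relabeled* example is $(X,Y')$. A *simulated* example has a Bernoulli$(m(\psi))$ label instead. Both carry the hint $m(\psi)$. They have the same law if $\psi=\eta$.

> **Algorithm 1: training the score**
>
> **Input:** an algorithm $\mathcal A$ for $\mathsf{Ref}^+(c,\varepsilon)$ of complexity $T$, a list of $J$ probes, and $\xi,\delta\in(0,1)$.
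>
> Set $\sigma=\min(1/(6T),\xi/2)$, $N=\lceil8/\sigma^2\rceil$ and $\psi\equiv0$. Repeat at most $N+1$ times, with fresh data:
>
> 1. For each $v\in\{0,1/N,\dots,1\}$, estimate $\mathbb E[(Y-v)\mathbb 1(\psi=v)]$ within $\xi/(4N+4)$. Let $w(v)$ be the sign of the estimate. Make $w(\psi)$ a candidate.
> 2. For each probe, generate $\lceil6T\log(3J(N+1)/\delta)\rceil$ independent candidates as follows. Draw $i$ uniformly in $[T]$, and draw the coins of $\mathcal A$. Put relabeled examples in the positions before $i$ and simulated examples in the positions after $i$. Let $\mathcal A(x,y)$ indicate the answer "structure" when position $i$ holds $(x,y)$ with hint $m(\psi(x))$. The candidate is $\phi(x)=a(\psi(x))\,[\mathcal A(x,1)-\mathcal A(x,0)]$.
> 3. Estimate $\mathbb E[(Y-\psi)\phi]$ within $\sigma/4$ for every candidate $\phi$. If all estimates are below $3\sigma/4$, **output** $\psi$.
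> 4. Otherwise take a candidate $\phi$ with estimate at least $3\sigma/4$. Replace $\psi$ by $\psi+\sigma\phi/2$, clipped to $[0,1]$ and rounded to the nearest multiple of $1/N$.

Step 2 is the hybrid argument of Yao (1982), as used by Kothari and Livni (2018). The update is the standard one from regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Its combination with calibration follows Gopalan et al. (2023). The new elements are the probes and the risk bounds we derive from them.

**Lemma 4.1.** *Algorithm 1 has complexity $\operatorname{poly}(T,J,1/\xi,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a score such that*
$$|\mathbb E[(Y-\psi)w(\psi)]|\le\xi\quad\text{for all }w:[0,1]\to[-1,1],\tag{2}$$
$$\mathbb P(h\ne Y')>c-\varepsilon\quad\text{for all }h\in\mathcal H\text{ and all listed probes.}\tag{3}$$

For the fair problem, let $c=1/2-\rho$ with $\rho\le1/4$. We train one score $\psi_s$ per group, using the $N+2$ probes
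$$m_\tau(v)=\tfrac12+\rho\,(2\cdot\mathbb 1(v\ge\tau)-1),\qquad a\equiv\tfrac14,\qquad\tau\in\{0,1/N,\dots,1+1/N\}.\tag{4}$$
Let $\hat P_s$ be the empirical law of $\psi_s(X)$ on a fresh unlabeled sample from group $s$. We solve
$$\begin{aligned}\min_{q\in[0,1],\ g_0,\,g_1}\quad&\sum_s\frac{p_s}{\bar\alpha}\sum_v\hat P_s(v)\,[(1-v)g_1(v,s)+v\,g_0(v,s)]\\ \text{s.t.}\quad&\sum_v\hat P_s(v)g_1(v,s)=\alpha_sq,\qquad\sum_v\hat P_s(v)g_0(v,s)=\alpha_s(1-q)\quad\forall s,\\ &g_0,g_1\ge0,\qquad g_0+g_1\le1.\end{aligned}\tag{LP}$$
The classifier $\hat g$ applies the solution at $(\psi_s(x),s)$. This is a primal, randomized form of the post-processing of Schreuder and Chzhen (2021).

## 5 Finite sample guarantees

**Theorem 5.1.** *Let $\beta\in(0,1/2]$, $0<\varepsilon\le\gamma\le1/4$ and $\rho=\beta\gamma/32$. Suppose that $\mathsf{Ref}^+(1/2-\rho,\varepsilon/20)$ has an algorithm of complexity $T$. Then the method of Section 4 can be run with complexity $\operatorname{poly}(T,K,1/\varepsilon,\log(1/\delta))$ so that, with probability at least $1-\delta$, the classifier $\hat g$ solves $\mathsf{Fair}(\boldsymbol\alpha,\gamma,\varepsilon)$. The same scores and unlabeled sample serve for all $\boldsymbol\alpha\in[1/2,1-\beta]^K$.*

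The guarantee has no term in $\|\eta-\psi\|_1$. Moreover, the noise level $1/2-\rho$ does not depend on $\varepsilon$. So a fixed reject rate gives any accuracy without solving agnostic learning.

The idea is as follows. By (3), a benchmark can beat a threshold rule on $\psi$ only by an amount proportional to the mass of individuals whose score is near the threshold. Rejecting a fraction $\beta$ of those individuals lowers the conditional risk by an amount proportional to the same mass. Our choice of $\rho$ makes the gain cover the loss.

There is a converse.

**Proposition 5.2.** *Suppose that $q_0\le\mathbb E h\le1-q_0$ for all $h\in\mathcal H$ and all laws in $\mathcal P$. Let $0\le\gamma<q_0/2$ and $\varepsilon\le1/4$. An algorithm of complexity $T$ for $\mathsf{Fair}(\boldsymbol\alpha,\gamma,\varepsilon)$, with any $K$ and $\boldsymbol\alpha$, yields one of complexity $\operatorname{poly}(T,K,1/\varepsilon)$ for $\mathsf{Ref}(1/2-\gamma/q_0,3\varepsilon)$.*

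At $\gamma=0$ the fair problem is therefore as hard as agnostic learning. Some condition on the informativeness of the benchmark is needed for abstention to help.

Combining Theorem 3.1, Theorem 5.1 and Proposition 5.2 gives the characterization.

**Corollary 5.3.** *Suppose that the assumption of Proposition 5.2 holds with a constant $q_0>0$, and fix $K$. The following are equivalent.*

- *(a) $\mathsf{Fair}$ with $\alpha_s\equiv1-\beta$ is efficiently solvable for all fixed $\beta\in(0,1/2]$ and $\gamma\in(0,1/4]$.*
- *(b) $\mathsf{Chow}(c,\cdot)$ is efficiently solvable for every fixed $c\in(0,1/2)$.*
- *(c) $\mathsf{Ref}(c,\cdot)$ is efficiently solvable for every fixed $c\in(0,1/2)$.*

In particular, whenever some method achieves (a), post-processing a score by (LP) achieves it too.

## 6 Statistical query complexity

Now let the law of $X$ be known. In the model of Kearns (1998), an algorithm submits functions $\phi:\mathcal X\to[-1,1]$ and receives $\mathbb E[Y\phi]$ up to an adversarial error. In the fair problem, it also chooses the group. Its *query complexity* is $N$ if it makes at most $N$ queries and tolerates errors of size $1/N$.

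A *$(\rho,\varepsilon)$-dictionary of size $N$ at $h_0$* is a list $\phi_1,\dots,\phi_N:\mathcal X\to[-1,1]$ with the following property. Every $h\in\mathcal H$ admits coefficients with $\sum_i|\lambda_i|\le N$ and
$$\Big\|(2h-1)-\sum_i\lambda_i\phi_i\Big\|_1\le\rho\,\|h-h_0\|_1+\varepsilon .$$
The *relative dimension* $D(\rho,\varepsilon)$ is the least $N$ for which such a dictionary exists at every $h_0\in\mathcal H$.

For $\rho=0$ this is the uniform approximation that underlies agnostic learning. For $\rho>0$, the permitted error grows with the distance from $h_0$, and the dictionary may depend on $h_0$.

**Theorem 6.1.** *Let $\rho\in[0,1/4]$ and $\varepsilon\in(0,1)$. The least query complexity $Q$ of a deterministic algorithm for $\mathsf{Chow}(1/2-\rho,\varepsilon)$ satisfies*
$$D(8\rho,8\varepsilon)-\lceil3/\varepsilon\rceil\ \le\ Q\ \le\ \operatorname{poly}\big(D(\rho/2,\varepsilon/8),1/\varepsilon\big).$$
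*If a randomized algorithm has query complexity $Q'$, and $\mathcal H$ has an $\varepsilon$-net of size $e^V$ in $\|\cdot\|_1$, then $D(8\rho,14\varepsilon)\le\operatorname{poly}(Q',V,1/\varepsilon)$.*

The next result shows that different costs give different problems.

**Proposition 6.2.** *For every $c^*\in(0,1/2)$ there are classes $\mathcal H_d$ and laws of $X$ with the following property. The query complexity of $\mathsf{Chow}(c,\varepsilon)$ is $\operatorname{poly}(d,1/\varepsilon)$ for each fixed $c<c^*$. For each fixed $c>c^*$, it is $2^{\Omega(d)}$ at $\varepsilon=(c-c^*)/2$.*

## 7 Linear classifiers

We apply the theory to affine halfspaces of $\mathbb R^d$, $d\ge2$, with standard Gaussian features in each group. Groups with other known nondegenerate Gaussian laws reduce to this case by an affine map. Take $\alpha_s\equiv1-\beta$.

**Theorem 7.1.**

1. *Fix $\beta\in(0,1/2]$ and $\gamma\in(0,1/4]$. Then $\mathsf{Fair}(\boldsymbol\alpha,\gamma,\varepsilon)$ has complexity and query complexity at most $C_{\beta,\gamma}\,d^{k}\operatorname{poly}(K,1/\varepsilon)$, where $k=O_\gamma(\beta^{-2}\log^3(1/\beta))$.*
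2. *There is $c_0>0$ such that the following holds for fixed $\beta\ge0$ and $\varepsilon>0$ with $\beta+\varepsilon\le c_0$, and for large $d$. Every randomized algorithm for $\mathsf{Fair}(\boldsymbol\alpha,1/20,\varepsilon)$ with two equally likely groups has query complexity at least $d^{k'}$, where*
$$k'=\frac{c_0\,(\beta+\varepsilon)^{-2}}{\log(1/(\beta+\varepsilon))}.$$
*This remains true if, in each group, the labels are a known halfspace with Massart noise at most $3/8$.*

In part 2 the unconstrained problem needs no data, since the Bayes classifier is given. The hardness comes entirely from Demographic Parity. Without abstention the exponent diverges as $\varepsilon\to0$. With reject rate $\beta$ it stays of order $\beta^{-2}$, and the two bounds match up to logarithms.

## 8 Conclusion

Classification with abstention has the same computational complexity as refuting label noise at the level of the rejection cost. For classes whose positive rates are bounded away from $0$ and $1$, Demographic Parity and prescribed reject rates do not change which classes are tractable, in the sense of Corollary 5.3.

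The results have limits. The benchmarks do not abstain, and the groups are disjoint and observed at prediction time. The unconditional lower bounds concern statistical queries only. The reductions have large polynomial overhead, and we make no claim about their practical performance.

## Structure of Appendix

Appendix A analyzes Algorithm 1. Appendix B proves Theorem 3.1, and Appendix C treats the fair problem. Appendix D proves Theorem 3.2. Appendices E and F prove the results of Sections 6 and 7. Expectations of bounded variables are estimated by averages over fresh examples, with sample sizes given by Hoeffding's inequality.

## A Training the score

We prove Lemma 4.1. Call $\mathbb E[(Y-\psi)\phi]$ the correlation of a candidate $\phi$.

**A violated probe yields a good candidate.** Fix a round and a probe for which (3) fails. Then $\mathcal A$ answers "structure" with probability at least $2/3$ on $T$ relabeled examples, and at most $1/3$ on $T$ simulated ones.

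Fix $i$, the coins and the other positions. Since $\mathcal A(x,y)$ is affine in $y$, equation (1) shows that changing position $i$ from simulated to relabeled raises this probability by
$$\mathbb E\big[(Y'-m(\psi))(\mathcal A(X,1)-\mathcal A(X,0))\big]=\mathbb E[(Y-\psi)\phi].$$
The expected increments telescope over $i$. So a random candidate has expected correlation at least $1/(3T)$. Correlations are at most $1$, hence the candidate has correlation at least $1/(6T)\ge\sigma$ with probability at least $1/(6T)$.

By a union bound, with probability at least $1-\delta/3$ every violated probe in every round yields a candidate of correlation at least $\sigma$. Choose the sample sizes so that all estimates in Steps 1 and 3 are accurate with probability at least $1-2\delta/3$. We work on these events.

**Correctness.** When the algorithm stops, all candidates have correlation below $\sigma$. Hence (3) holds. Write $e_v=\mathbb E[(Y-v)\mathbb 1(\psi=v)]$. The candidate of Step 1 has correlation at least $\sum_v|e_v|-\xi/2$. Thus $\sum_v|e_v|\le\sigma+\xi/2\le\xi$, which is (2).

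**Termination.** An update uses a candidate with $|\phi|\le1$ and correlation at least $\sigma/2$. Therefore
$$\mathbb E(Y-\psi-\sigma\phi/2)^2\le\mathbb E(Y-\psi)^2-\sigma^2/4 .$$
Clipping does not increase the left side, and rounding adds at most $1/N\le\sigma^2/8$. Since $\mathbb E(Y-\psi)^2\le1$ initially, there are at most $N$ updates.

To evaluate the output at a point $x$, replay the updates in order. The hints of the other positions are stored, so each update needs only the preceding value $\psi(x)$ and at most two runs of $\mathcal A$. This gives the complexity bound. ∎

## B Equivalence with refutation

We prove Theorem 3.1.

**Part 1.** Run the learner and estimate $L_c(g)$ within $\varepsilon/3$. Answer "structure" if the estimate is below $c-\varepsilon/2$. Under the null, each of the three actions has conditional loss at least $c$, so $L_c(g)\ge c$. If $\mathrm{OPT}\le c-2\varepsilon$, the learner achieves $L_c(g)\le c-\varepsilon$.

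**Part 2.** Run Algorithm 1 with $\xi=\varepsilon/2$, $\delta=1/10$ and the single probe
$$(m(v),a(v))=\begin{cases}\big(c,\ \frac{1-c}{1-v}\big)&v<c,\\ (v,\ 1)&c\le v\le1-c,\\ \big(1-c,\ \frac{1-c}{v}\big)&v>1-c.\end{cases}$$
Where $\psi<c$, it keeps a label $1$ and flips a label $0$ with probability $(c-\psi)/(1-\psi)$. It acts symmetrically where $\psi>1-c$, and keeps the label elsewhere.

Let $\lambda(v)=\min(v,1-v,c)$. The probability $\mathbb P(Y'\ne Y\mid X,Y)$ is affine in $Y$, with a slope in $[-1,1]$ that depends only on $\psi$. Substituting $\psi$ for $Y$ in it gives $c-\lambda(\psi)$. By (2),
$$\mathbb P(Y'\ne Y)\le c-\mathbb E\lambda(\psi)+\xi .$$

Let $g$ predict $0$ if $\psi<c$, predict $1$ if $\psi>1-c$, and reject otherwise. The same substitution gives $L_c(g)\le\mathbb E\lambda(\psi)+\xi$. By (3), every $h\in\mathcal H$ satisfies
$$c-\varepsilon<\mathbb P(h\ne Y')\le\operatorname{err}(h)+\mathbb P(Y'\ne Y)\le\operatorname{err}(h)+c-L_c(g)+2\xi .$$
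Hence $L_c(g)\le\mathrm{OPT}+2\varepsilon$.

**Part 3.** For $c=1/2$ the two nulls coincide, so let $c<1/2$. Under the null $\eta=\chi$, the label can be generated in two stages. First draw a bit $U$ with mean $(\chi(X)-c)/(1-2c)$. Then draw $Y$ with mean $c$ if $U=0$, and with mean $1-c$ if $U=1$.

In this model the law of $U$ given $(X,Y)$ depends only on $\chi(X)$ and $Y$. Attach to each observed example a bit $U$ drawn from that conditional law. Under the null, the examples with a given value of $U$ satisfy the null of $\mathsf{Coin}$.

If instead $\operatorname{err}(h)\le c-2\varepsilon$, some $u\in\{0,1\}$ satisfies
$$\mathbb P(U=u)\,\big(c-\mathbb P(h\ne Y\mid U=u)\big)\ge\varepsilon .$$
Both factors are then at least $\varepsilon$.

Reduce the failure probability of the given refuter to $1/20$ by majority vote, so that it uses $T'=O(T)$ examples. Draw $O(T'/\varepsilon)$ examples. For each value of $U$ that occurs at least $T'$ times, run the refuter on its first $T'$ occurrences. Answer "structure" if some run does. ∎

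## C Control of risk, reject rates and parity

### C.1 Proof of Theorem 5.1

Set $\xi=\varepsilon/20$. Run Algorithm 1 in each group with the probes (4) and confidence parameter $\delta/(2K)$. Use $O((N+\log(K/\delta))/\xi^2)$ unlabeled points per group. With probability at least $1-\delta$, the following hold in every group:

- inequality (2);
- inequality (3), with $\xi$ in place of $\varepsilon$;
- $\hat P_s$ is within total variation distance $\xi$ of the law $P_s$ of $\psi_s(X)$.

The rest of the proof is deterministic. Fix $\boldsymbol\alpha$ and a $\gamma$-benchmark with common positive rate $q$. Since $\gamma>0$, we have $0<q<1$. In the first three steps we work in one group and drop the index $s$.

**Comparison with a threshold rule.** Let $u=\mathbb 1(\psi\ge\tau)$. For the corresponding probe,
$$\mathbb P(h\ne Y')=\tfrac12-\rho+2\rho\|h-u\|_1+\tfrac14\mathbb E[(1-2h)(Y-\psi)].$$
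By (3), and by (2) with $w\equiv1$,
$$\mathbb E[(Y-\psi)h]\le4\rho\|h-u\|_1+3\xi.\tag{5}$$

Choose a grid point $\tau$ and a convex combination $f$ of $\mathbb 1(\psi\ge\tau)$ and $\mathbb 1(\psi>\tau)$ such that $\mathbb Ef=q$. Since $h$ is binary, $\|h-u\|_1$ is affine in the $[0,1]$-valued function $u$. So (5) also holds with $u=f$. As $\mathbb Ef=\mathbb Eh$,
$$\mathbb E[\psi(f-h)]=\mathbb E[(\psi-\tau)(f-h)]=\mathbb E\big[|\psi-\tau|\,|f-h|\big].\tag{6}$$
Next, $\operatorname{err}_\psi(f)-\operatorname{err}(h)=\mathbb E[\psi-Y]+2\mathbb E[(Y-\psi)h]-2\mathbb E[\psi(f-h)]$. Therefore
$$\operatorname{err}_\psi(f)-\operatorname{err}(h)\le8\rho\|h-f\|_1-2\,\mathbb E\big[|\psi-\tau|\,|f-h|\big]+7\xi.\tag{7}$$

**The threshold rule is informative.** Let $z_1=\mathbb E[\psi f]/q$ and $z_0=\mathbb E[\psi(1-f)]/(1-q)$ be the mean scores of its positive and negative predictions. Put $G=z_1-z_0$. By (6), (5) and (2),
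$$q(1-q)G=\mathbb E[\psi f]-q\,\mathbb E\psi\ge\mathbb E[\psi h]-q\,\mathbb E\psi\ge\gamma-4\rho-4\xi\ge\gamma/2 .$$
Thus $G\ge2\gamma$.

Either $z_1-\tau\ge G/2$ or $\tau-z_0\ge G/2$. Replacing $(\psi,\tau,f,h)$ by $(1-\psi,1-\tau,1-f,1-h)$ exchanges the two cases. It preserves $\operatorname{err}_\psi(f)$, $G$ and the right side of (7). So, up to exchanging the two predictions, we may assume the first case.

**Rejection covers the loss.** Let $I=\{\psi\le\tau+G/4\}$ and $\mu=\mathbb E[f\mathbb 1_I]$. Equality of the means gives $\|h-f\|_1=2\mathbb E[f(1-h)]$. Also, $|f-h|\ge f(1-h)$. Outside $I$ we have $2|\psi-\tau|>G/2\ge16\rho$. Hence the first two terms on the right of (7) sum to at most
$$\mathbb E\big[f(1-h)(16\rho-2|\psi-\tau|)\big]\le16\rho\mu=\beta\gamma\mu/2\le\beta\mu G/4.\tag{8}$$

Define a rule with rejection, depending on $x$ only through $\psi(x)$, by
$$g_1^\circ=\frac{\alpha q}{q-\beta\mu}\,f\,(1-\beta\mathbb 1_I),\qquad g_0^\circ=\alpha(1-f).$$
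Since $q-\beta\mu\ge(1-\beta)q\ge\alpha q$, we have $g_1^\circ\le f$, so the rule is valid. It satisfies $\mathbb Eg_1^\circ=\alpha q$ and $\mathbb Eg_0^\circ=\alpha(1-q)$.

On $I$ we have $\psi\le z_1-G/4$. Therefore
$$\frac{\mathbb E[\psi g_1^\circ]}{\alpha q}\ge\frac{qz_1-\beta\mu(z_1-G/4)}{q-\beta\mu}\ge z_1+\frac{\beta\mu G}{4q}.$$
Using $\operatorname{err}_\psi(f)=q(1-z_1)+(1-q)z_0$, then (7) and (8), we obtain
$$\mathbb E[(1-\psi)g_1^\circ+\psi g_0^\circ]\le\alpha\big(\operatorname{err}_\psi(f)-\beta\mu G/4\big)\le\alpha\big(\operatorname{err}(h)+7\xi\big).\tag{9}$$

**Value of the linear program.** In group $s$, couple $V\sim P_s$ and $\hat V\sim\hat P_s$ so that $\mathbb P(V\ne\hat V)\le\xi$. The rule $v\mapsto\mathbb E[g^\circ(V,s)\mid\hat V=v]$ has the same output law under $\hat P_s$ as $g^\circ$ has under $P_s$. It is thus feasible for (LP). Its loss in group $s$ exceeds the left side of (9) by at most $\xi$. So the optimal value $\hat R$ of (LP) satisfies
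$$\hat R\le\mathcal R_{\boldsymbol\alpha}(h)+7\xi+\xi/\bar\alpha\le\mathcal R_{\boldsymbol\alpha}(h)+9\xi .$$

**Back to the population.** This step does not use a benchmark. The program is always feasible, by constant rules, and $\hat R\in[0,1]$. Let $\hat q$ be the positive rate of its solution. The total variation bound gives
$$|\mathrm{NAb}_s(\hat g)-\alpha_s|\le\xi,\qquad\big|\mathbb E[(1-\hat q)\hat g_1-\hat q\hat g_0\mid S=s]\big|\le\xi .$$
In particular $\mathrm{NAb}_s(\hat g)\ge1/3$, so $|\mathrm{PT}_s(\hat g)-\hat q|\le3\xi$. Since $\mathrm{PT}$ is a weighted average of the $\mathrm{PT}_s$, we get $|\mathrm{PT}_s(\hat g)-\mathrm{PT}(\hat g)|\le6\xi$.

Finally, by the total variation bound and (2),
$$\mathbb P(\hat g\ne r,\ \hat g\ne Y)\le\bar\alpha\hat R+2\xi\le\mathbb P(\hat g\ne r)\,\hat R+3\xi .$$
Hence $\mathcal R(\hat g)\le\hat R+9\xi\le\mathcal R_{\boldsymbol\alpha}(h)+18\xi$ for every $\gamma$-benchmark $h$. ∎

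### C.2 Proof of Proposition 5.2

Put $\rho=\gamma/q_0$ and $c=1/2-\rho$. Estimate $\mathbb EY$ within $\varepsilon/2$. Answer "structure" if the estimate is outside $[c-\varepsilon/2,1-c+\varepsilon/2]$, which an accurate estimate never is under the null. We may now assume $|2\mathbb EY-1|\le2\rho+2\varepsilon$.

Run the fair learner with the given law of $(X,Y)$ in every group. Estimate $L_c(g)$ within $\varepsilon/5$, and answer "structure" if the estimate is below $c-\varepsilon/4$. Under the null, $L_c(g)\ge c$.

Suppose instead that $\operatorname{err}(h)\le c-3\varepsilon$. Then
$$\begin{aligned}4\operatorname{Cov}(h,Y)&=\mathbb E[(2h-1)(2Y-1)]-(2\mathbb Eh-1)(2\mathbb EY-1)\\&\ge2\rho+6\varepsilon-(1-2q_0)(2\rho+2\varepsilon)\ge4\gamma.\end{aligned}$$
So $(h,\dots,h)$ is a $\gamma$-benchmark. A successful run has $\mathcal R(g)\le c-2\varepsilon$ and $\mathbb P(g\ne r)\ge1/4$. Therefore $L_c(g)-c=\mathbb P(g\ne r)(\mathcal R(g)-c)\le-\varepsilon/2$. ∎

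## D Testing noise models

The following lemma replaces a general hint by a member of the class. It is also used in Appendices E and F.

**Lemma D.1.** *Let $c=1/2-\rho$, let $\chi:\mathcal X\to[c,1-c]$, and put $u=\mathbb 1(\chi>1/2)$. Let $h,h_0\in\mathcal H$ satisfy $\operatorname{err}(h)\le c-\varepsilon$ and $\|h_0-u\|_1\le C\|h-u\|_1+\varepsilon$. Then*
$$\mathbb E[(Y-\chi)(2h-1)]\ge\frac{\rho}{C+1}\|h-h_0\|_1+\frac\varepsilon2.\tag{10}$$
*Consequently, every $(\rho/(C+1),\varepsilon/4)$-dictionary of size $N$ at $h_0$ contains a function $\phi_i$ with $|\mathbb E[(Y-\chi)\phi_i]|\ge\varepsilon/(4N)$.*

*Proof.* On labels simulated from $\chi$, the conditional error of $h$ is at least $c$ where $h=u$, and at least $1/2$ elsewhere. The left side of (10) equals $\operatorname{err}_\chi(h)-\operatorname{err}(h)$, so it is at least $\rho\|h-u\|_1+\varepsilon$. The triangle inequality gives $\|h-h_0\|_1\le(C+1)\|h-u\|_1+\varepsilon$, and (10) follows.

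Since $|Y-\chi|\le1$, replacing $2h-1$ by its approximation leaves $\sum_i\lambda_i\mathbb E[(Y-\chi)\phi_i]\ge\varepsilon/4$. The last claim follows from $\sum_i|\lambda_i|\le N$. ∎

**Proof of Theorem 3.2.**

*(a) implies (b).* Fix $c<c'<1/2$. Solve $\mathsf{Chow}(c',(c'-c)\varepsilon/4)$ and estimate $\mathbb P(g=r)$ within $\varepsilon/8$. Decline if the estimate exceeds $3\varepsilon/8$. Otherwise output $g$ with $r$ replaced by $0$. By repetition and validation, we may assume that these steps all succeed with probability $9/10$.

An output has error at most $L_{c'}(g)+\varepsilon/2\le\mathrm{OPT}+\varepsilon$. Under Massart noise at most $c$, we have $L_{c'}(g)\ge\mathrm{OPT}+(c'-c)\mathbb P(g=r)$. Then $\mathbb P(g=r)\le\varepsilon/4$, and the tester does not decline.

*(b) implies (c)* because random classification noise is a case of Massart noise.

*(c) implies (a).* A tester with parameters $(c,\varepsilon)$ distinguishes random classification noise of rate $c$ from $\mathrm{OPT}\le c-2\varepsilon$, with probability at least $0.85$. To do so, answer "structure" if it declines, or if the error of its output, estimated within $\varepsilon/3$, is below $c-\varepsilon/2$. This is correct because no classifier has error below $c$ under that noise. Under the second assumption of the theorem, this solves $\mathsf{Coin}(c,2\varepsilon)$, and Theorem 3.1 applies.

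Under the first assumption we solve $\mathsf{Ref}^+(1/2-\rho,\varepsilon)$. Run the proper learner on the labels $u(X)$, which the hints provide, to obtain $h_0$. Put $\rho'=\rho/(8(C+1))$ and draw $Y'$ with conditional mean
$$\tfrac12+\rho'(2h_0-1)+\tfrac14(Y-\chi).$$
Under the null, $Y'$ is $h_0$ with random classification noise of rate $1/2-\rho'$. If $\operatorname{err}(h)\le1/2-\rho-\varepsilon$ and the proper learner succeeds, then (10) gives
$$\mathbb P(h\ne Y')=\tfrac12-\rho'+2\rho'\|h-h_0\|_1-\tfrac14\mathbb E[(Y-\chi)(2h-1)]\le\tfrac12-\rho'-\tfrac\varepsilon8 .$$
The tester with parameters $(1/2-\rho',\varepsilon/16)$ distinguishes the two cases. Theorem 3.1 completes the proof. ∎

## E Statistical queries

**The reductions carry over.** Part 1 of Theorem 3.1 needs one more query, of tolerance $\varepsilon/3$. A learner of query complexity $Q$ thus yields an algorithm for $\mathsf{Ref}(c,2\varepsilon)$ of query complexity $Q+\lceil3/\varepsilon\rceil$, with the same success probability.

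Conversely, consider a deterministic algorithm for $\mathsf{Ref}^+$ of query complexity $T$. In this model it is given the whole hint function. For each probe, run it on the simulated labels with exact answers, which can be computed from the known law of $X$. It answers "noise".

If (3) fails, those answers cannot all be valid for the relabeled distribution. Some query $\phi$ then satisfies $|\mathbb E[(Y-\psi)a(\psi)\phi]|>1/T$. So we use the functions $\pm a(\psi)\phi$ as candidates in Step 2, and make the other estimates by queries. Lemma 4.1, part 2 of Theorem 3.1 and Theorem 5.1 therefore hold for deterministic query complexity.

### E.1 Proof of Theorem 6.1

**Upper bound.** Let $c=1/2-\rho$ and $N=D(\rho/2,\varepsilon/8)$. It suffices to solve $\mathsf{Ref}^+(c,\varepsilon/2)$. Choose $h_0\in\mathcal H$ whose distance to $u=\mathbb 1(\chi>1/2)$ is within $\varepsilon/2$ of the infimum. Query the dictionary at $h_0$ with tolerance $\varepsilon/(20N)$.

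Under the null, every $\mathbb E[(Y-\chi)\phi_i]$ vanishes. Under the alternative, Lemma D.1 with $C=1$ shows that one of them is at least $\varepsilon/(8N)$ in absolute value.

**Deterministic lower bound.** Take the algorithm for $\mathsf{Ref}(c,2\varepsilon)$ with query complexity $N=Q+\lceil3/\varepsilon\rceil$. Fix $h_0\in\mathcal H$ and run it with exact answers for $\eta_0=1/2+\rho(2h_0-1)$. It makes queries $\phi_1,\dots,\phi_N$ and answers "noise". Let $B=\{\sum_i\lambda_i\phi_i:\sum_i|\lambda_i|\le N\}$.

Suppose that some $2h-1$ is at distance more than $8\rho\|h-h_0\|_1+8\varepsilon$ from $B$ in $L^1$. By the Hahn–Banach theorem, there is $b:\mathcal X\to[-1,1]$ with
$$\mathbb E[b(2h-1)]-N\max_i|\mathbb E[b\phi_i]|>8\rho\|h-h_0\|_1+8\varepsilon.\tag{11}$$
In particular $\max_i|\mathbb E[b\phi_i]|\le1/N$. So the same answers are valid for $\eta=\eta_0+b/4$, which takes values in $[0,1]$. But under $\eta$,
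$$\operatorname{err}(h)=c+2\rho\|h-h_0\|_1-\tfrac14\mathbb E[b(2h-1)]<c-2\varepsilon ,$$
a contradiction. The queries thus form an $(8\rho,8\varepsilon)$-dictionary at $h_0$.

**Randomized lower bound.** Let $N=Q'+\lceil3/\varepsilon\rceil$, and let $\phi_{i,\omega}$ be the queries made under $\eta_0$ with random seed $\omega$. Take for $B$ the convex set of functions $\mathbb E_\omega\sum_i\lambda_i(\omega)\phi_{i,\omega}$ with $\sum_i|\lambda_i(\omega)|\le N$.

Separation now gives (11) with the maximum replaced by its mean over $\omega$. By Markov's inequality, the answers for $\eta_0$ are valid for $\eta_0+b/4$ with probability at least $3/4$. The algorithm then errs with probability at least $9/10-1/4$, again a contradiction. So each $2h-1$ is within $8\rho\|h-h_0\|_1+9\varepsilon$ of an element of $B$.

Replace $\mathbb E_\omega$ by an average over $M$ independent seeds. For fixed $h$, the resulting $L^1$ error has mean at most $N/\sqrt M$, and one seed changes it by at most $2N/M$. By McDiarmid's inequality and a union bound, some choice of $M=O(N^2(1+V)/\varepsilon^2)$ seeds makes this error at most $\varepsilon$ on the whole net. Passing from the net to $\mathcal H$ adds at most $2\varepsilon+8\rho\varepsilon\le4\varepsilon$. The $MN$ queries form an $(8\rho,14\varepsilon)$-dictionary. ∎

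### E.2 Proof of Proposition 6.2

We use a standard counting bound (see Szörényi, 2009).

**Lemma E.1.** *Consider vectors of norm at most $1$ whose pairwise inner products are at most $\kappa^2/2$ in absolute value. A vector of norm at most $1$ has inner product at least $\kappa$ in absolute value with at most $2/\kappa^2$ of them.*

*Proof.* Add $M$ such vectors with suitable signs. Cauchy–Schwarz gives $M^2\kappa^2\le M+M^2\kappa^2/2$. ∎

Let $L=4d^3$. By Hoeffding's inequality and a union bound, there are $2^d$ words $w_a\in\{0,1\}^L$, $a\in\{0,1\}^d$, whose $\pm1$ versions have pairwise correlations at most $1/d$ in absolute value. With probability $2c^*$, let $X$ be uniform on $[L]$. Otherwise let it be uniform on $\{0,1\}^d$. Let $h_a$ equal $w_a$ on $[L]$, and the parity $\langle a,x\rangle\bmod2$ on the cube.

Let $c<c^*$ and $\kappa=(1-c/c^*)/2$. If $\operatorname{err}(h_a)\le c$, then $2w_a-1$ has correlation at least $2\kappa$ with $2\eta-1$ on $[L]$. Estimate $2\eta-1$ on $[L]$ within $\kappa/2$, using $L$ queries. List the words with estimated correlation at least $3\kappa/2$. For $d\ge2/\kappa^2$, Lemma E.1 bounds the list by $2/\kappa^2$. Querying the errors of the listed classifiers within $\varepsilon/3$ solves $\mathsf{Ref}(c,\varepsilon)$, and hence $\mathsf{Chow}(c,2\varepsilon)$.

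Let $c>c^*$. Let $\eta_a$ equal $1/2$ on $[L]$ and $h_a$ on the cube, so that $\operatorname{err}(h_a)=c^*$. The functions $\eta_a-1/2$ are orthogonal. By Lemma E.1, exact answers for $\eta\equiv1/2$ to $N$ queries of tolerance $1/N$ are valid for all but $2N^3$ of the $\eta_a$. So $\mathsf{Ref}(c,c-c^*)$ requires $N=2^{\Omega(d)}$, even with randomization. The bound for $\mathsf{Chow}$ follows. ∎

## F Linear classifiers

### F.1 Upper bound

We use two published results.

- Under the standard Gaussian law, affine halfspaces have an efficient proper $C$-approximate learner for an absolute constant $C$ (Diakonikolas et al., 2022).
- For $\zeta\in(0,1/2)$ and a standard normal $Z$, some polynomial $P$ of degree $O(\zeta^{-2}\log^2(1/\zeta))$ satisfies $\mathbb E|P(Z)-\mathbb 1(Z>0)|\le\zeta$ (Diakonikolas et al., 2010).

Our dictionaries use polynomials restricted to a band, as in Daniely (2015), building on Awasthi et al. (2017).

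A $\gamma$-benchmark has positive rate in $[\gamma,1-\gamma]$, because $\operatorname{Cov}(h,Y)\le\mathbb Eh\,(1-\mathbb Eh)$. So we restrict $\mathcal H$ to halfspaces $\mathbb 1(\langle w,x\rangle>t)$ with $|w|=1$ and $|t|\le t_\gamma$, where $t_\gamma$ is the Gaussian $(1-\gamma)$-quantile.

This class still has a proper constant-factor learner. Indeed, moving the threshold of a learned halfspace $h_0$ into the allowed interval raises its error by at most $|\mathbb Eh_0-\mathbb Eh|\le\operatorname{err}(h_0)+\operatorname{err}(h)$, for any $h\in\mathcal H$.

**Distances between parameters.** Let $h=\mathbb 1(\ell>0)$ and $h_0=\mathbb 1(\ell_0>0)$ belong to $\mathcal H$, with $\ell=\langle w,\cdot\rangle-t$ and $\ell_0=\langle w_0,\cdot\rangle-t_0$. For some $A=A(\gamma)\ge1$,
$$\theta^*:=|w-w_0|+|t-t_0|\le A\,\|h-h_0\|_1.\tag{12}$$
Indeed, $|\mathbb Eh-\mathbb Eh_0|\le\|h-h_0\|_1$ controls $|t-t_0|$. It also shows that $h'=\mathbb 1(\langle w_0,\cdot\rangle>t)$ satisfies $\|h-h'\|_1\le2\|h-h_0\|_1$. If $\vartheta$ is the angle between $w$ and $w_0$, the classical formula for bivariate normal probabilities gives
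$$\|h-h'\|_1=\frac1\pi\int_0^\vartheta e^{-t^2/(1+\cos y)}\,dy\ge\frac{e^{-t^2}}{2\pi}\,|w-w_0| .$$

**Approximation on a band.** Let $\theta\ge\theta^*$ be positive and let $\zeta\in(0,1/2)$. Put $b=1+2\sqrt{\log(8/\zeta)}$ and $B_\theta=\{|\ell_0|\le b\theta\}$. We claim that some polynomial $P$, depending only on $\zeta$ and of degree $k=O(\zeta^{-2}\log^3(1/\zeta))$, satisfies
$$\big\|h-h_0\mathbb 1_{B_\theta^c}-P(\ell/\theta)\mathbb 1_{B_\theta}\big\|_1\le\zeta\theta.\tag{13}$$

Let $Z=\ell(X)/\theta$ and $W=(\ell-\ell_0)(X)/\theta$. Let $G$ be the projection of $X$ on a plane containing $w$ and $w_0$, with first coordinate $\langle w,X\rangle=t+\theta Z$. Then $|W|\le1+|G|$. Integrating out the second coordinate gives, for every function $y(z)$,
$$\mathbb P\big(Z\in dz,\ |W|\ge y(z)\big)\le\theta\,e^{-(y(z)-1)_+^2/4}\,dz .$$

Outside $B_\theta$, disagreement of $h$ and $h_0$ forces $|W|\ge|Z|+b$. This event has probability at most $4\theta e^{-(b-1)^2/4}=\zeta\theta/2$.

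On $B_\theta$ we have $|W|\ge|Z|-b$. So the density of $Z$ restricted to $B_\theta$ is at most
$$\theta\,e^{-(|z|-b-1)_+^2/4}\le e\,\theta\,e^{-z^2/(2(b+1)^2)}.$$
Take the polynomial of the second cited result with accuracy $\zeta/(14(b+1))$, and divide its argument by $b+1$. The error on $B_\theta$ is then at most $\zeta\theta/2$, which proves (13).

**The dictionary.** Given $\rho\in(0,1/4]$ and $\varepsilon\in(0,1)$, take $\zeta=\rho/(4A)$. Consider the scales $\theta=2^j\varepsilon\le2A$, $j\ge0$. One of them lies in $[\theta^*,2\theta^*+\varepsilon]$. By (12) and (13), it gives an approximation of $2h-1$ with error at most $\rho\|h-h_0\|_1+\varepsilon/2$.

Now $\ell/\theta$ equals $\ell_0/\theta$ plus an affine function with coefficients bounded by $1$. The approximation is thus a combination of the following functions, which do not depend on $h$:

- the constant $1$ and $h_0\mathbb 1_{B_\theta^c}$;
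- $\mathbb 1_{B_\theta}$ times a monomial of degree at most $k$ in $(\ell_0/\theta,x_1,\dots,x_d)$.

The sum of the absolute coefficients is at most $\Lambda=C_\zeta(d+2)^k$, and each function has second moment at most $C_\zeta$. Truncate the functions at level $2C_\zeta\Lambda/\varepsilon$, which adds at most $\varepsilon/2$ to the error, and divide them by that level. The union over scales is an explicit $(\rho,\varepsilon)$-dictionary at $h_0$ of size $C_{\rho,\gamma}\,d^{O(k)}\operatorname{poly}(1/\varepsilon)$.

**The refuter.** Learn $h_0$ from the labels $\mathbb 1(\chi>1/2)$. Estimate the correlations of $Y-\chi$ with a $(\rho/(C+1),\varepsilon/4)$-dictionary at $h_0$. They vanish under the null, so by Lemma D.1 this solves $\mathsf{Ref}^+(1/2-\rho,\varepsilon)$. In the query model, $h_0$ is chosen without queries as in E.1. Theorem 5.1, applied with $\rho=\beta\gamma/32$ and accuracy $\min(\varepsilon,\gamma)$, gives part 1 of Theorem 7.1. ∎

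### F.2 Lower bound

We hide a moment-matching perturbation in a random direction, following Diakonikolas, Kane and Stewart (2017). It is placed where it affects the best fair classifier but not the Bayes classifier.

**A function with vanishing moments.** Let $n=2m+1$ be large and $z_j=(j-n/2)/\sqrt n$ for $0\le j\le n$. On the interval of length $1/\sqrt n$ centered at $z_j$, set
$$\nu=(-1)^{j-m-1}\sqrt n\,2^{-n}\binom nj,$$
and set $\nu=0$ elsewhere. An $n$-th finite difference annihilates polynomials of degree below $n$. So $\int\nu P=0$ for all such polynomials $P$. Moreover,
$$\int_0^\infty\nu=2^{-n}\binom{2m}m\ge\frac1{4\sqrt n}.$$

For $j=m+1+i$ with $i\geq0$,
$$\binom nj\Big/\binom n{m+1}=\prod_{l=1}^i\frac{m+1-l}{m+1+l}\le e^{-i(i+1)/n}\le e^{1/4-z_j^2}.$$
By symmetry, $|\nu|=O(e^{-z_j^2})$ on the $j$-th interval for every $j$. If $|y|\le1$ and $z-y$ lies in that interval, then $z^2/2\le z_j^2+9/4$. Hence $|\nu(z-y)|\le C_1\varphi(z)$ for all $z$ and all $|y|\le1$. Here $\varphi$ is the standard normal density and $C_1$ is an absolute constant.

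**The instances.** In group 2 let $Y=\mathbb 1(x_1>1)$, and put $q=\mathbb P(X_1>1)$. Define $\vartheta\in(0,\pi/6]$ by $\sin\vartheta=(2\log n)^{-1/2}$, and let $y(x_1)=(1-x_1\cos\vartheta)/\sin\vartheta$. For a unit vector $v\perp e_1$, set
$$h_v(x)=\mathbb 1\big(x_1\cos\vartheta+\langle v,x\rangle\sin\vartheta>1\big),\qquad b_v(x)=\mathbb 1(|y(x_1)|\le1)\,\frac{\nu(\langle v,x\rangle-y(x_1))}{C_1\,\varphi(\langle v,x\rangle)}.$$
In group 1 let the regression function be $\eta_v=\eta_0+b_v/8$, where $\eta_0=\frac34\mathbb 1(x_1>0)$.

The condition $|y(x_1)|\le1$ defines an interval inside $(0,2)$ of length at least $2\sin\vartheta$. Since $|b_v|\le1$, the labels of group 1 are $\mathbb 1(x_1>0)$ with Massart noise at most $3/8$. Also $\mathbb Eb_v=0$, so $\mathbb E\eta_v=3/8$.

We have $\mathbb E[b_vh_v]=\Omega(\sin\vartheta/\sqrt n)$ and
$$\mathbb P(h_v=1,\ X_1\le0)\le\mathbb P(\langle v,X\rangle>1/\sin\vartheta)\le1/n.$$
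For large $n$ it follows that
$$\mathbb E[\eta_vh_v]\ge\tfrac34q+\Gamma,\qquad\Gamma=\frac{c_1}{\sqrt{n\log n}},$$
with $c_1>0$ absolute. The pair $(h_v,\mathbb 1(x_1>1))$ has positive rate $q$ in both groups, and both covariances are at least $3q/8>1/20$. It is a $1/20$-benchmark with risk at most $R_0-\Gamma$, where $R_0=3/16-q/4$.

Take the largest odd $n$ such that $\Gamma\ge2(\beta+3\varepsilon)$. It is of order $(\beta+\varepsilon)^{-2}/\log(1/(\beta+\varepsilon))$, and it is large enough if $c_0$ is small.

**A solution correlates with $b_v$.** Let $g$ solve the fair problem on this instance. Replace its rejections by $0$. Let $f_s$ be the resulting probability of predicting $1$ in group $s$, and let $q_s=\mathbb Ef_s$. The constraints give $|q_1-q_2|\le4\varepsilon$. The error of the new rule is at most
$$\mathcal R(g)+\beta+\varepsilon\le R_0-\Gamma+\beta+2\varepsilon.$$

On the other hand, its error in group 2 is at least $|q_2-q|$. Its error in group 1 is
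$$q_1+\tfrac38-2\mathbb E[\eta_vf_1]\ge\tfrac38-\tfrac{q_1}2-\tfrac14\mathbb E[b_vf_1].$$
The overall error is therefore at least $R_0-\varepsilon-\frac18\mathbb E[b_vf_1]$. Comparing the two bounds gives $\mathbb E[b_vf_1]\ge8(\Gamma-\beta-3\varepsilon)\ge4\Gamma$.

**Counting.** For large $d$, random selection gives $e^{\Omega(\sqrt d)}$ unit vectors in $e_1^\perp$ with pairwise inner products at most $d^{-1/4}$ in absolute value. Given $x_1$, the function $b_v$ depends only on $\langle v,x\rangle$ and has no Hermite component of degree below $n$. Hence $|\mathbb E[b_vb_{v'}]|\le|\langle v,v'\rangle|^n\le d^{-n/4}$ for $v\neq v'$.

Suppose an algorithm has query complexity at most $N=\lfloor d^{n/8}/2\rfloor$. For large $d$ we have $1/N\le\Gamma$. Fix its random seed and run it with exact answers for $\eta_0$. By Lemma E.1, for all but $2N^2(N+1)$ directions $v$, every query and the output $f_1$ have correlation below $1/N$ with $b_v$ in absolute value. For those directions the answers are valid and the output is not a solution.

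On a uniformly chosen direction, the algorithm thus succeeds with probability at most $2N^2(N+1)e^{-\Omega(\sqrt d)}$, which tends to $0$. This proves part 2 of Theorem 7.1. ∎
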